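# Minimum-gain Pole Placement over Networks of Fully Actuated Normal Agents: A Convex Relaxation and the Price of Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-gain eigenvalue assignment problem (MGEAP) asks for the static feedback of least Frobenius norm that produces a prescribed closed loop spectrum. The problem is non-convex, and standard algorithms return local solutions. In this paper, we approximate its global minimum for plants made of decoupled, fully actuated agents ($B=I$) with normal dynamics and at least four states each. The agents communicate over an arbitrary connected undirected graph. We present a linear programming relaxation and round its solution to a real feedback that respects the graph and assigns all $n$ poles exactly. When the open and closed loop poles lie in the unit disc, the natural scale of the squared gain is $n$. The squared gain of our feedback exceeds the non-sparse global minimum by $O((D+N_0+\sqrt{\log n})\log^3 n)$, where $D$ is the diameter of the graph and $N_0$ is the number of agents with a real eigenvalue. For a single agent, this solves the MGEAP of any normal plant with $B=I$ up to a polylogarithmic additive error. Finally, we show that on a path the price of sparsity can be proportional to $D$.

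## I. Introduction

Moving the poles of a Linear Time Invariant (LTI) system requires control effort, and it is natural to ask how much. Consider the system

$$\dot x=Ax+Bu,\qquad u=Fx, \tag{1}$$

or its discrete-time counterpart, with $x\in\mathbb R^n$. Given a self-conjugate list $\mathcal S=\{\lambda_1,\dots,\lambda_n\}$, the Minimum Gain Eigenvalue Assignment Problem (MGEAP) seeks a real $F$ of least Frobenius norm for which $A+BF$ has spectrum $\mathcal S$.

In a network, each controller sees only its neighbors, which forces blocks of $F$ to vanish. Katewa and Pasqualetti [1] formulated this sparse MGEAP, derived optimality conditions, and designed local algorithms. They left open the construction of a convex relaxation with a guaranteed optimality gap. They also showed, using [2], that deciding feasibility is NP-hard, so an efficient guarantee must be expected to need structure in the plant. In this paper, we give such a relaxation for networks of fully actuated normal agents, and use it to bound the additional gain that sparsity requires.

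**Related work** Numerical methods for the non-sparse MGEAP are compared in [3]. For $B=I$, the problem is that of finding the nearest matrix with a given spectrum; see [4] and the recent survey [5, Section 4.5.4]. These methods are local. For $B=I$, the global minimum is found in [1] when a single real eigenvalue is prescribed. Here all $n$ eigenvalues are prescribed.

Lower bounds on the gain come from perturbation theory. If $A$ and $A+F$ are both normal, then $\|F\|_F$ is at least the optimal $\ell_2$ matching distance between their spectra [6]. Kahan [7] treated Hermitian $A$ and arbitrary $F$. For normal $A$ and arbitrary $F$, the matching bound loses a factor $\sqrt n$ in general [8]; see [9] for refinements. These bounds do not determine the minimum gain for a general normal plant, and they do not involve sparsity.

We borrow several tools. Our relaxation has the form of the dual of a Wasserstein projection in subharmonic order, studied for measures in [10]. Our rounding uses vector balancing [11], [12], which was combined with positive definite kernels in [13]. Single-input pole placement by residues is classical [14], and the reduction of a decentralized problem to one channel goes back to [15]. Section VI uses exponential weights in the manner of [16].

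**Contribution** We make three contributions, all for $B=I$ and normal $A$. First, we show that a linear program over subharmonic functions bounds the squared gain of every pole-assigning feedback from below. Second, for decoupled agents with at least four states on any connected graph, we construct a sparse feedback that attains this bound up to

$$CR^2\big(D+N_0+\sqrt{\log n}\big)\log^3 n .$$

Here $C$ is an absolute constant, $R$ bounds the moduli of the open and closed loop poles, $D$ is the diameter, and $N_0$ counts the agents with a real eigenvalue. This is our main result (Theorem 8). The feedback sends only one scalar signal in each direction along each edge of a spanning tree. Third, we exhibit plants for which the non-sparse minimum is $1$, while the minimum on a path is of order at least $D$.

**Paper organization** Section II states the problem and its relaxation. Section III proves the lower bound and derives a finite linear program. Section IV constructs the feedback. Section V solves an example, Section VI shows that the diameter term is needed, and Section VII concludes.

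## II. Sparse MGEAP formulation

### A. Mathematical notation and preliminary properties

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $(\cdot)^{\mathsf H}$ for the conjugate transpose, $\lambda_i(X)$ for the eigenvalues of $X$, and $\Delta$ for the Laplacian on $\mathbb C$. The letter $C$ denotes absolute constants that may change from line to line. For $x\in\mathbb C$, let

$$M(x)=\begin{bmatrix}\operatorname{Re}x&\operatorname{Im}x\\-\operatorname{Im}x&\operatorname{Re}x\end{bmatrix}.$$

The following facts are needed. Matrices in P.1–P.3 have order at most $n$.

**P.1** $\sum_i|\lambda_i(X)|^2\le\|X\|_F^2$.

**P.2** $|\det(I-K)|\le e^{\sqrt n\|K\|_F}$ and $\|(I-K)^{-1}\|_2\le e^{\sqrt n\|K\|_F}/|\det(I-K)|$. Both follow from the singular value bound $\sigma_j(I-K)\le1+\sigma_j(K)$.

**P.3** If $g$ is holomorphic near the spectrum of $X$, then the term of $\operatorname{tr}g(X+E)$ that is linear in $E$ is $\operatorname{tr}(g'(X)E)$. If $X=\sum_i\xi_iP_i$ is diagonalizable with spectral projectors $P_i$, then the quadratic term is $\frac12\sum_{i,j}g'[\xi_i,\xi_j]\operatorname{tr}(EP_iEP_j)$, where brackets denote divided differences. This follows from the Cauchy integral formula.

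**P.4** Let $V_j$ be finite sets of vectors of norm at most $a$, and let $m_j$ lie in the convex hull of $V_j$. Let $\theta_1,\dots,\theta_L$ have norm at most $b$. One can find, in randomized polynomial time, $v_j\in V_j$ with

$$\Big|\Big\langle\theta_i,\sum_j(v_j-m_j)\Big\rangle\Big|\le Cab\sqrt{\log 2L}\quad\text{for all }i.$$

This is [12, Theorem 1.6] applied to the sets $(V_j-m_j)/(2a)$ and an intersection of $L$ slabs.

**P.5** Let $u_j$ be subharmonic on a connected open set and locally uniformly bounded above. Unless $u_j\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along this subsequence, $\limsup u_j\le u$ everywhere [17, Theorem 4.1.9].

### B. Sparse MGEAP on a network

The plant consists of $N$ agents, which are the vertices of an undirected graph $\mathcal G$.

**Assumption 1.** $B=I_n$ and $A=\operatorname{diag}(A_1,\dots,A_N)$, where each $A_v$ is a real normal matrix of order at least four.

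**Assumption 2.** The graph $\mathcal G$ is connected.

Let $D$ be the diameter of $\mathcal G$, and let $N_0$ be the number of matrices $A_v$ that have a real eigenvalue. Thus $N_0=0$ when all modes are oscillatory. Let $a_1,\dots,a_n$ be the eigenvalues of $A$, and put

$$\chi(z)=\prod_i(z-\lambda_i),\qquad R=\max_k\max(|a_k|,|\lambda_k|).$$

Repeated poles are allowed. Omitting the factor $1/2$ used in [1], the sparse MGEAP is

$$\begin{aligned}J_{\rm sp}=\min_{F\in\mathbb R^{n\times n}}\ &\|F\|_F^2\\ \text{s.t. }&\det(zI-A-F)=\chi(z),\\ &F_{uv}=0\ \text{ for distinct non-adjacent agents }u,v.\end{aligned}\tag{2}$$

Its feasibility will follow from Theorem 8. Let $J_{\rm ns}\le J_{\rm sp}$ be the non-sparse minimum, obtained by dropping the last constraint.

**Definition 1 (Relaxation).** A continuous subharmonic function $\varphi:\mathbb C\to\mathbb R$ and a vector $c\in\mathbb R^n$ form an *admissible pair* if

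$$\varphi(x)\le c_k+|x-a_k|^2\qquad\text{for all }x\in\mathbb C,\ k=1,\dots,n.\tag{3}$$

The relaxed cost is

$$J_{\rm rel}=\sup\Big\{\sum_i\varphi(\lambda_i)-\sum_kc_k\ :\ (\varphi,c)\text{ admissible}\Big\}.\tag{4}$$

The objective and the constraints of (4) are linear in $(\varphi,c)$. The pair $(0,0)$ shows that $J_{\rm rel}\ge0$. All three costs scale quadratically with $(A,\mathcal S)$, so from Section III-B onward we normalize to $R\le1$ in the proofs.

## III. Relaxation of the MGEAP

### A. The lower bound

We use $\varphi$ as a Lagrange multiplier for the spectral constraint. The first-order condition says that $F^{\mathsf H}$ commutes with the closed loop matrix, as in the geometric interpretation of [1]. The second-order condition gives more.

**Lemma 1 (Normality of maximizers).** *Let $A$ be normal, and let $\varphi$ be smooth with $\Delta\varphi>0$. Every local maximizer of*

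$$\mathcal L(X)=\sum_i\varphi(\lambda_i(X))-\|X-A\|_F^2$$

*over $\mathbb C^{n\times n}$ is normal.*

*Proof.* Let $X$ be a local maximizer, with distinct eigenvalues $\xi_i$ and spectral projectors $P_i$. Write

$$\varphi(\xi_i+h)=\varphi(\xi_i)+\operatorname{Re}(2y_ih+\alpha_ih^2)+\beta_i|h|^2+o(|h|^2),$$

where $\beta_i=\Delta\varphi(\xi_i)/4>0$. Choose any $\theta_i$ with $|\theta_i-\alpha_i|<\beta_i$, and define $g$ near the spectrum by

$$g(\xi_i+h)=\varphi(\xi_i)+2y_ih+\theta_ih^2.$$

Then $\operatorname{Re}g\le\varphi$ near the spectrum, with equality on it. Hence $E=0$ is a local maximizer of the smooth function $\operatorname{Re}\operatorname{tr}g(X+E)-\|X+E-A\|_F^2$.

*First-order condition:* Put $Y=(X-A)^{\mathsf H}$. By P.3,

$$Y=\tfrac12g'(X)=\sum_i\big(y_iI+\theta_i(X-\xi_iI)\big)P_i.$$

The left side does not depend on $\theta$, so $(X-\xi_iI)P_i=0$. Thus $X=\sum_i\xi_iP_i$ and $Y=\sum_iy_iP_i$.

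*Second-order condition:* Let $\Psi(E)=\sum_{i,j}\psi_{ij}P_iEP_j$, where $\psi_{ii}=\theta_i$ and $\psi_{ij}=(y_i-y_j)/(\xi_i-\xi_j)$ for $i\ne j$. By P.3, $\operatorname{Re}\operatorname{tr}(E\Psi(E))\le\|E\|_F^2$. Multiplying $E$ by a phase gives the same bound for the modulus. The bilinear form $\operatorname{tr}(E'\Psi(E))$ is symmetric, so polarization yields

$$|\operatorname{tr}(E'\Psi(E))|\le\tfrac12\big(\|E\|_F^2+\|E'\|_F^2\big).$$

Taking $E'=\Psi(E)^{\mathsf H}$, we obtain

$$\|\Psi(E)\|_F\le\|E\|_F\qquad\text{for all }E.\tag{5}$$

*An equality case:* Fix $i$, a unit vector $v$ in the range of $P_i$, and a vector $l$ in the range of $P_i^{\mathsf H}$. Put $u=(X-\xi_iI)l$ and $w=(Y-y_iI)l$. The matrix

$$K=A-(\xi_i-\bar y_i)I=(X-\xi_iI)-(Y-y_iI)^{\mathsf H}$$

is normal, and it satisfies $Kl=u$ and $K^{\mathsf H}l=-w$. Therefore $\|u\|=\|w\|$. For $E=uv^{\mathsf H}$,

$$\Psi(E)v=\sum_j\psi_{ji}P_ju=\sum_j(y_j-y_i)P_jl=w.$$

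By (5), $\Psi(E)$ must vanish on $v^\perp$. Hence $\Psi(E)=wv^{\mathsf H}$ for every choice of $\theta$. Varying $\theta_j$ gives $P_jEP_j=0$, and so $P_jlv^{\mathsf H}P_j=0$ for $j\ne i$.

The matrix $P_i^{\mathsf H}$ is a sum of matrices of the form $lv^{\mathsf H}$. Thus $\operatorname{tr}(P_i^{\mathsf H}P_j)=0$ for $j\ne i$. Since $\sum_jP_j=I$, we get $\|P_i\|_F^2=\operatorname{rank}P_i$, and

$$\|P_i-P_i^{\mathsf H}\|_F^2=2\|P_i\|_F^2-2\operatorname{Re}\operatorname{tr}P_i^2=0.$$

All the projectors are Hermitian, so $X$ is normal. ∎

**Theorem 2 (Lower bound).** *Let $A$ be normal and $(\varphi,c)$ be admissible. For every $X\in\mathbb C^{n\times n}$,*

$$\|X-A\|_F^2\ge\sum_i\varphi(\lambda_i(X))-\sum_kc_k.$$

*In particular, $J_{\rm rel}\le J_{\rm ns}$.*

*Proof.* For $0<s<1$, let $\eta_s$ be a radial mollifier supported in $|x|\le s$. Put

$$\varphi_s=(1-s)\,\varphi*\eta_s+s|x|^2/2,\qquad c_{k,s}=(1-s)(c_k+s^2)+s|a_k|^2.$$

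This pair is admissible, because $|x|^2/2\le|a_k|^2+|x-a_k|^2$. Further, $\Delta\varphi_s>0$, and $\varphi_s-(1-s/4)|x|^2$ is bounded above. By P.1, the corresponding $\mathcal L$ attains its maximum at some $\hat X$. By Lemma 1, $\hat X$ is normal.

Let $\{v_i\}$ and $\{w_k\}$ be orthonormal eigenbases of $\hat X$ and $A$. The matrix $[\,|v_i^{\mathsf H}w_k|^2\,]$ is doubly stochastic. As in [6],

$$\|\hat X-A\|_F^2=\sum_{i,k}|v_i^{\mathsf H}w_k|^2\,|\lambda_i(\hat X)-a_k|^2\ge\sum_i\varphi_s(\lambda_i(\hat X))-\sum_kc_{k,s}.$$

Hence $\mathcal L(X)\le\mathcal L(\hat X)\le\sum_kc_{k,s}$ for all $X$. Let $s\to0$. ∎

### B. A finite linear program

Set

$$r=\lceil4\log(40n)\rceil,\qquad Q=\{x:|\operatorname{Re}x|\le r,\ |\operatorname{Im}x|\le r\}.$$

We first show that little is lost by imposing (3) only on $Q$.

**Lemma 3 (Localization).** *Let $\varphi$ be continuous and subharmonic, and suppose that (3) holds for $x\in Q$. There is a function $\tilde\varphi$ such that $(\tilde\varphi,c)$ is admissible, $\tilde\varphi-|x|^2$ is $2$-Lipschitz, and $\varphi\le\tilde\varphi+1/n$ for $|x|\le2$.*

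*Proof.* Let $g(x)=\min_k(c_k+|x-a_k|^2)$. The function $h=|x|^2-g$ is convex and $2$-Lipschitz. Put $h_1(x)=\mathbb E\,h(x+\sqrt2Z)$, where $Z$ is a standard Gaussian vector in $\mathbb R^2$. Then $h\le h_1\le h+4$, and integration by parts gives $\Delta h_1\le2$. Thus $\varphi_0=|x|^2-h_1$ satisfies

$$g-4\le\varphi_0\le g,\qquad\Delta\varphi_0\ge2.$$

Let $\tilde\varphi$ be the supremum of all continuous subharmonic minorants of $g$. If $v$ is such a minorant and $t\in\mathbb C$, then so is $v(x+t)-|x+t|^2+|x|^2-2|t|$. Hence $\tilde\varphi-|x|^2$ is $2$-Lipschitz, and $\tilde\varphi$ is continuous and subharmonic. Harmonic replacement on small discs shows that $\tilde\varphi$ is harmonic on the open set $\Omega=\{\tilde\varphi<g\}$.

The function $u=\tilde\varphi-\varphi_0+4$ takes values in $[4,8]$, and $\Delta u\le-2$ on $\Omega$. For each fourth root of unity $\omega$, let $b_\omega=e^{\operatorname{Re}(\omega x)/4}\sqrt u$. With $p=|\nabla u|/u$, we have on $\Omega$

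$$\frac{\Delta b_\omega}{b_\omega}\le\frac1{16}+\frac{p-p^2}4+\frac{\Delta u}{2u}\le\frac1{16}+\frac1{16}-\frac18=0.$$

So $b=\sum_\omega b_\omega$ is superharmonic on $\Omega$, and $b\ge2e^{r/4}$ on $\partial Q$.

The function $\varphi-\tilde\varphi$ is subharmonic on $\Omega$, at most $4$ on $Q$, and at most $0$ on $Q\setminus\Omega$. The maximum principle gives $\varphi-\tilde\varphi\le2e^{-r/4}b$ on $Q$. Since $b\le20$ for $|x|\le2$, the result follows. ∎

Let $\varepsilon=n^{-3}$ and $\mathcal Z=Q\cap n^{-4}(\mathbb Z+\mathrm i\mathbb Z)$. Define

$$\kappa(x)=\tfrac12\log(|x|^2+\varepsilon^2),\qquad t(z)=\sum_i\log(|z-\lambda_i|+n\varepsilon).$$

Consider the following linear program in probability vectors $\pi_1,\dots,\pi_n$ on $\mathcal Z$:

$$\begin{aligned}J_{\rm LP}=\min\ &\sum_{k}\sum_{x\in\mathcal Z}\pi_k(x)\,|x-a_k|^2\\ \text{s.t. }&\sum_k\sum_{x\in\mathcal Z}\pi_k(x)\,\kappa(z-x)\ge t(z)-2\quad\text{for all }z\in\mathcal Z.\end{aligned}\tag{6}$$

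In words, each open loop pole moves to a random location. The resulting characteristic polynomial must dominate $\chi$ in expected log-modulus, up to regularization.

**Lemma 4 (Value of the linear program).** *Problem (6) is feasible, and $J_{\rm LP}\le J_{\rm rel}+C$.*

*Proof.* The dual of (6) maximizes $\sum_z\mu_z(t(z)-2)-\sum_kc_k$ over $c$ and $\mu\ge0$, subject to (3) on $\mathcal Z$ for

$$\varphi(x)=\sum_z\mu_z\kappa(z-x).$$

The dual is feasible, so it suffices to bound its objective. Let $m=\sum_z\mu_z$. The function $\varphi$ is subharmonic and $m/(2\varepsilon)$-Lipschitz. Hence (3) holds on all of $Q$ with the constants

$$c_k'=c_k+m/(2n)+4rn^{-4}.$$

Let $\langle\cdot\rangle_i$ denote the mean over the circle $|x-\lambda_i|=1/n$. Then

$$\log(|z-\lambda_i|+n\varepsilon)\le\log\max(|z-\lambda_i|,1/n)+1/n\le\langle\kappa(z-\cdot)\rangle_i+1/n.$$

So $\sum_z\mu_zt(z)\le\sum_i\langle\varphi\rangle_i+m$, and the dual objective is at most $\sum_i\langle\varphi\rangle_i-\sum_kc_k'+C$. Lemma 3 provides an admissible pair $(\tilde\varphi,c')$ with $\langle\varphi\rangle_i\le\tilde\varphi(\lambda_i)+C/n$. This proves the bound. ∎

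## IV. Solution algorithm

We convert a solution of (6) into a feedback in three steps. First, local feedback moves the poles to provisional positions. Second, a few provisional poles are replaced by larger ones, which makes the correction needed at all other poles exponentially small. Third, this correction is implemented along a spanning tree.

An orthogonal change of coordinates within each agent preserves (2). We may therefore assume that each $A_v$ is block diagonal, with blocks of three kinds, which we call *cells*:

- $M(a)$ with $\operatorname{Im}a>0$;
- $\operatorname{diag}(a,a')$, where $a,a'$ are consecutive in the ordered list of real eigenvalues of $A_v$;
- at most one real $1\times1$ block.

Let $A^{(j)}$ denote cell $j$. There are at most $N_0$ cells of the third kind, and $\sum|a-a'|\le2N_0$ over the cells of the second kind. Every agent has at least two $2\times2$ cells, and such cells contain at least $4n/5$ states in total.

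A *pole list* assigns a pair $y,\bar y$ with $\operatorname{Im}y>0$ to each $2\times2$ cell and a real $y$ to each $1\times1$ cell, with all $n$ numbers distinct. For a $1\times1$ cell, $M(y)$ stands for $y$.

For any list $\mathcal Y=\{y_1,\dots,y_n\}$ of distinct numbers, put $\chi_{\mathcal Y}(z)=\prod_k(z-y_k)$. Its *residues* $\rho_k$ are defined by

$$\frac{\chi(z)}{\chi_{\mathcal Y}(z)}=1+\sum_k\frac{\rho_k}{z-y_k},\qquad\rho_k=\frac{\chi(y_k)}{\chi_{\mathcal Y}'(y_k)}.\tag{7}$$

### A. Choosing the provisional poles

**Lemma 5 (Rounding).** *From an optimal solution of (6), one can construct a pole list, with $y^{(j)}$ assigned to cell $j$, such that:*

1. *all poles have modulus at most $2r$, and the non-real ones have $|\operatorname{Im}y|\ge\varepsilon$;*
2. *$\sum_j\|M(y^{(j)})-A^{(j)}\|_F^2\le J_{\rm LP}+Cr^2\tau$;*
3. *$\sum_k|\rho_k|\le e^\tau$.*

*Here $\tau=C_1(\log^{3/2}n+N_0\log n)$, with an absolute constant $C_1$.*

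*Proof.* For $x\in\mathcal Z$, let $x^+=\operatorname{Re}x+\mathrm i|\operatorname{Im}x|$. For a $2\times2$ cell $j$ with eigenvalues $a_k,a_{k'}$, put

$$\gamma_j(x)=\|M(x^+)-A^{(j)}\|_F^2,\qquad\sigma_j=(\pi_k+\pi_{k'})/2.$$

For either eigenvalue $a$ of the cell, $\gamma_j(x)\le2|x-a|^2+4r|a_k-\bar a_{k'}|$. Therefore

$$\sum_j\mathbb E_{\sigma_j}\gamma_j\le J_{\rm LP}+8rN_0.\tag{8}$$

Average the constraints of (6) at $z$ and $\bar z$, using $t(\bar z)=t(z)$. Since $|\kappa(z-x)|\le C\log n$ for $z,x\in Q$, omitting the $1\times1$ cells gives

$$\sum_j\mathbb E_{\sigma_j}\big[\kappa(z-x)+\kappa(z-\bar x)\big]\ge t(z)-2-CN_0\log n.\tag{9}$$

Let $T=nr$. The kernel

$$K(z,x)=\frac12\log\frac{|z-x|^2+T^2}{|z-x|^2+\varepsilon^2}=\int_0^\infty e^{-s|z-x|^2}\,\frac{e^{-s\varepsilon^2}-e^{-sT^2}}{2s}\,ds$$

is positive semidefinite. So on $\mathcal Z$ we have $K(z,x)=\langle f_z,f_x\rangle$ for vectors with $\|f_x\|^2=\log(T/\varepsilon)\le C\log n$. Moreover,

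$$|\kappa(z-x)-\log T+K(z,x)|\le4/n^2.$$

Apply P.4 to the sets $V_j=\{(f_x+f_{\bar x},\ \gamma_j(x)/r^2):x\in\mathcal Z\}$, with means taken under $\sigma_j$. Use the test vectors $(f_z,0)$ for $z\in\mathcal Z$, and $(0,1)$. This selects a grid point $x^{(j)}$ for each $2\times2$ cell, and we may take $\operatorname{Im}x^{(j)}\ge0$. Put $x^{(j)}=0$ for the $1\times1$ cells. Let $x_1,\dots,x_n$ list these points, including the conjugates for the $2\times2$ cells. By (8) and (9), for a sufficiently large $C_1$,

$$\sum_j\|M(x^{(j)})-A^{(j)}\|_F^2\le J_{\rm LP}+Cr^2\tau,\qquad\sum_k\kappa(z-x_k)\ge t(z)-\tau\quad(z\in\mathcal Z).\tag{10}$$

We next separate the points. Number the cells $j=1,2,\dots$ by nondecreasing $\operatorname{Re}x^{(j)}$. Set $y^{(j)}=x^{(j)}+(j+\mathrm i)\varepsilon$ for a $2\times2$ cell, and $y^{(j)}=x^{(j)}+j\varepsilon$ otherwise. Then $|y_k-x_k|\le n\varepsilon$, and claims 1 and 2 follow.

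No difference of real or imaginary parts decreases in modulus, and for any two points one of these differences grows by at least $\varepsilon$. Hence

$$|y_k-y_{k'}|^2\ge|x_k-x_{k'}|^2+\varepsilon^2\qquad(k\ne k').$$

By (10), $\log|\chi_{\mathcal Y}'(y_k)|\ge t(x_k)-\tau-\log\varepsilon$. Also, $\log|\chi(y_k)|\le t(x_k)$. Thus $|\rho_k|\le\varepsilon e^\tau$, which proves claim 3. ∎

### B. Reducing the residues

**Lemma 6 (Replacing $\ell$ poles).** *Let $b\ge2$, and let $\ell$ be even with $2\le\ell\le n$. Let $\mathcal Y$ be a list of $n$ distinct numbers of modulus at most $b$, with $\sum_k|\rho_k|\le4^\ell$. Let $\mathcal Y_0$ be a self-conjugate sublist with $n-\ell$ elements.*

*Then $\mathcal Y_0$ can be completed by $\ell$ distinct non-real numbers, in conjugate pairs and with moduli in $[67b,133b]$, so that the residues $\rho'_k$ of the new list satisfy*

$$\sum_{\mathcal Y_0}|\rho_k'|\le2^{-\ell},\qquad\sum_{\text{new poles}}|\rho_k'|\le532b.$$

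*Proof.* The function $f=\chi/\chi_{\mathcal Y}$ has no zeros or poles in $|z|>b$, and $f(\infty)=1$. By (7), $|f|\le4^\ell$ for $|z|\ge2b$. Harnack's inequality for $\ell\log4-\log|f|$ gives $|f|\ge4^{-\ell}$ for $|z|\ge6b$.

Write $\chi_{\mathcal Y}=\chi_0\chi_1$, where $\chi_0$ is monic with roots $\mathcal Y_0$. Polynomial division gives

$$\frac\chi{\chi_0}=\chi_1f=q+e,\qquad e(z)=\sum_{\mathcal Y_0}\frac{\rho_k\chi_1(y_k)}{z-y_k},$$

where $q$ is real and monic of degree $\ell$. The moduli of the residues of $e$ sum to at most $(8b)^\ell$. For $|z|\ge33b$, we have $|e|<(8b)^\ell\le|\chi_1f|$. Hence all roots $\zeta_i$ of $q$ satisfy $|\zeta_i|<33b$.

Let $L=100b$, and take the roots of $q+L^\ell$ as the new poles. Their moduli lie in $[67b,133b]$. None is real: for real $x$, we have $q(x)>0$ if $|x|\ge33b$, and $|q(x)|<L^\ell$ otherwise. At a new pole $y$, we have $\operatorname{Re}\frac y{y-\zeta_i}\ge\frac12$ for all $i$, so

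$$|q'(y)|\ge\frac{\ell L^\ell}{2|y|}.$$

The new poles are therefore simple, and each has a residue of modulus

$$\frac{|q(y)+e(y)|}{|q'(y)|}\le\frac{4|y|}\ell\le\frac{532b}\ell.$$

On $\mathcal Y_0$, we have $|q+L^\ell|\ge L^\ell-(34b)^\ell\ge L^\ell/2$. Thus $\sum_{\mathcal Y_0}|\rho_k'|\le2(8b/L)^\ell\le2^{-\ell}$. ∎

### C. Realization on a spanning tree

Take a breadth-first spanning tree of $\mathcal G$. Replace each agent by a *relay node* consisting of two of its $2\times2$ cells, and attach each remaining cell of that agent as a child. In the resulting tree $\mathcal T$, each node has at most $D+1$ proper ancestors. A node and its parent belong to the same agent or to adjacent agents.

We declare some nodes *strong* and the others *weak*. The root is strong, and so is the parent of every other strong node.

**Lemma 7 (Tree realization).** *Suppose that the strong nodes contain $\ell$ states, and let $0<\beta\le1$. Consider a pole list in the closed unit disc whose non-real weak poles satisfy $|\operatorname{Im}y|\ge\beta$. Suppose that*

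$$\sum_k|\rho_k|\le5,\qquad\sum_{\text{weak poles}}|\rho_k|\le\Big(\frac\beta{4n}\Big)^{2D+6}.$$

*Then there is a real matrix $X$ with characteristic polynomial $\chi$ such that:*

1. *its diagonal block on each weak cell is $M(y^{(j)})$;*
2. *the squares of all its other entries sum to at most $C\ell$;*
3. *its blocks between distinct nodes vanish outside the edges of $\mathcal T$, and have rank at most one.*

*Proof.* Let $p_j$ be the monic polynomial whose roots are the poles of cell $j$. For a strong $2\times2$ cell with $p_j=z^2+\alpha_1z+\alpha_0$, put $M_j=\left[\begin{smallmatrix}-\alpha_1&-\alpha_0\\1&0\end{smallmatrix}\right]$. For every other cell, put $M_j=M(y^{(j)})$.

Let $e_1$ be the first canonical vector. For a $2\times2$ cell, the vector $p_j(z)(zI-M_j)^{-1}e_1$ equals $(z,1)^{\mathsf T}$ in the strong case and $(z-\operatorname{Re}y^{(j)},-\operatorname{Im}y^{(j)})^{\mathsf T}$ in the weak case. So for every cell and every real polynomial $\nu$ with $\deg\nu<\deg p_j$, there is a real row $c_j[\nu]$ with

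$$c_j[\nu](zI-M_j)^{-1}e_1=\nu/p_j.$$

Its norm is at most $C\|\nu\|$ for a strong cell and $C\|\nu\|/\beta$ for a weak cell, where $\|\nu\|$ is the largest modulus of a coefficient.

*Transfer functions:* Put $w_t=4$ for a strong node $t$, and $w_t=\beta/n$ for a weak one. To each node we assign a real rational function

$$g_t=\sum_k\frac{\rho_{t,k}}{z-y_k},$$

where $k$ runs over the poles of $t$ and its descendants. Let $\mu_t=\sum_k|\rho_{t,k}|$. At the root, $\rho_{t,k}=-\rho_k$.

Let $t$ be a relay node with cells labeled $1$ and $2$, and let $P=p_1p_2$. For each child $s$, put $\rho_{s,k}=\rho_{t,k}P(y_k)/w_t^2$. Then

$$Pg_t-w_t^2\sum_sg_s=\sum_k\rho_{t,k}\frac{P(z)-P(y_k)}{z-y_k}$$

is a real polynomial of degree at most three. Write it as $\nu_1p_2+\nu_2$ with $\deg\nu_1,\deg\nu_2\le1$. Then $\|\nu_1\|,\|\nu_2\|\le C\mu_t$, and

$$g_t=\frac{\nu_1}{p_1}+\frac{\nu_2+w_t^2\sum_sg_s}{p_1p_2}.\tag{11}$$

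*Interconnection:* Give each node a scalar input $u_t$ and a scalar output $o_t$. A node consisting of one cell $j$ has $g_t=\nu/p_j$ with $\|\nu\|\le C\mu_t$. For it, we use

$$\dot\xi=M_j\xi+w_te_1u_t,\qquad o_t=w_t^{-1}c_j[\nu]\xi.$$

For a relay node, we use

$$\begin{aligned}\dot\xi_1&=M_1\xi_1+w_te_1u_t,\\ u_s&=c_1[1]\xi_1\quad\text{for each child }s,\\ \dot\xi_2&=M_2\xi_2+e_1\Big(w_t^{-2}c_1[\nu_2]\xi_1+\sum_so_s\Big),\\ o_t&=w_t^{-1}c_1[\nu_1]\xi_1+w_tc_2[1]\xi_2.\end{aligned}$$

By (11) and induction, the transfer function from $u_t$ to $o_t$ is $g_t$.

List the first relay cells from the root downward, then the single-cell nodes, and then the second relay cells upward. In this order the state matrix is block triangular, so its characteristic polynomial is $\chi_{\mathcal Y}$. Close the loop by $u_{\rm root}=o_{\rm root}$, and call the resulting state matrix $X$. By (7),

$$\det(zI-X)=\chi_{\mathcal Y}\,(1-g_{\rm root})=\chi.$$

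Claims 1 and 3 hold by construction.

*Size of the entries:* We have $|P(y_k)|\le16$. So passing from a node to its child multiplies the modulus of a residue by at most $1$ if the node is strong, and by at most $(4n/\beta)^2$ if it is weak. All ancestors of a strong node are strong, so $\mu_t\le5$ for such a node. All descendants of a weak node are weak, so $\mu_t\le(\beta/4n)^4$ for such a node.

It follows that the internal link of a node, and its two links with its parent, have norm at most $C$ if the node is strong and at most $C/n$ if it is weak. The strong diagonal cells and the link that closes the loop have norm at most $C$. Summing the squares proves claim 2. ∎

### D. Algorithm for the sparse MGEAP

Put

$$\beta=\frac{\varepsilon}{266r},\qquad\ell_0=\Big\lceil\tau+(2D+6)\log_2\frac{4n}{\beta}\Big\rceil.$$

**Algorithm 1: Near-optimal solution to the sparse MGEAP**

*Input:* $A,\mathcal S,\mathcal G$, scaled so that $R\le1$. *Output:* a feasible point $F$ of (2).

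1. Form the cells and the tree $\mathcal T$.
2. If $\ell_0\le4n/5$:
   - Solve (6), and obtain $\mathcal Y$ from Lemma 5. Set $b=2r$.
   - Declare nodes strong in breadth-first order, skipping the $1\times1$ cells, until they contain at least $\ell_0$ states.
   - Let $\mathcal Y_0$ consist of the weak poles.
3. Otherwise:
   - Let $\mathcal Y$ be the roots of $T_n(z/2)$, where $T_n$ is the Chebyshev polynomial. Set $b=2$.
   - Declare all nodes strong.
   - Let $\mathcal Y_0$ contain one element of $\mathcal Y$ for each $1\times1$ cell.
4. Complete $\mathcal Y_0$ by Lemma 6, and assign the new pairs to the remaining cells.
5. Divide the pole list and $\mathcal S$ by $133b$, and obtain $X$ from Lemma 7.
6. Return $F=133b\,X-A$ in the original coordinates.

**Theorem 8 (Guaranteed optimality gap).** *Let Assumptions 1 and 2 hold, and let $\mathcal S$ be any self-conjugate list. Algorithm 1 returns a real matrix $F$ that is feasible for (2), and*

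$$J_{\rm rel}\le J_{\rm ns}\le J_{\rm sp}\le\|F\|_F^2\le J_{\rm rel}+CR^2\big(D+N_0+\sqrt{\log n}\big)\log^3n.\tag{12}$$

*Further, the blocks $F_{uv}$ with $u\ne v$ vanish outside a spanning tree of $\mathcal G$, and have rank at most one.*

*Proof.* The first inequality is Theorem 2. For the rest, normalize to $R\le1$, and note that

$$\ell_0\le C\big(D+N_0+\sqrt{\log n}\big)\log n.\tag{13}$$

Suppose that $\ell_0\le4n/5$. The number $\ell$ of strong states is even, and $\ell_0\le\ell<\ell_0+4$. Since $e^\tau\le4^\ell$, Lemma 6 applies.

Step 5 divides both the poles and the residues by $133b=266r$. After this step, the moduli of the strong residues sum to at most $4$. Those of the weak residues sum to at most $2^{-\ell}\le(\beta/4n)^{2D+6}$. The non-real weak poles have $|\operatorname{Im}y|\ge\beta$. Thus Lemma 7 applies, and $F$ is feasible and has the stated structure.

On each weak cell, the diagonal block of $F$ is $M(y^{(j)})-A^{(j)}$, with $y^{(j)}$ as in Lemma 5. The squares of all other entries of $F$ sum to at most $Cr^2\ell$. By Lemmas 4 and 5,

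$$\|F\|_F^2\le J_{\rm LP}+Cr^2(\tau+\ell)\le J_{\rm rel}+Cr^2\ell_0.$$

Since $r\le C\log n$, (12) follows from (13).

Now suppose that $\ell_0>4n/5$. Then $\chi_{\mathcal Y}(z)=2T_n(z/2)$, so $|\chi_{\mathcal Y}'(y_k)|\ge n$, while $|\chi(y_k)|\le3^n$. Hence $\sum_k|\rho_k|\le3^n\le4^{4n/5}$. At least $4n/5$ poles are replaced, and their number is even, so Lemma 6 applies. There are no weak nodes, so Lemma 7 applies as well. It gives a feasible $F$ with the stated structure and $\|F\|_F^2\le Cn\le C\ell_0$. Since $J_{\rm rel}\ge0$, (12) holds in this case too. ∎

In particular, if $R$ is bounded and $D+N_0=o(n/\log^3n)$, then the sparse and non-sparse minima per state differ by $o(1)$. Taking a single agent gives the following result for the classical problem.

**Corollary 9 (Non-sparse MGEAP).** *Let $A$ be any real normal matrix of order $n\ge4$, and let $B=I_n$. For every self-conjugate $\mathcal S$,*

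$$J_{\rm rel}\le J_{\rm ns}\le J_{\rm rel}+CR^2\log^{7/2}n,$$

*and Algorithm 1 returns a feedback whose squared gain satisfies the upper bound.*

**Remark 10 (Complexity).** Algorithm 1 diagonalizes the agents, solves one linear program of size polynomial in $n$, and finds the roots of one polynomial. Its other steps take randomized polynomial time in exact arithmetic. The grid in (6) was chosen for simple proofs and is too fine for practical use. The guarantee concerns the gain only, and the assigned poles may be very sensitive to perturbations. □

**Remark 11 (Coupled plants).** Suppose that the plant matrix is $A+W$, where $A$ satisfies Assumption 1 and $W$ is any real matrix with the sparsity pattern of $F$. The substitution $F\mapsto F+W$ shows that $\sqrt{J_{\rm sp}}$ and $\sqrt{J_{\rm ns}}$ change by at most $\|W\|_F$. So Theorem 8 also estimates the minimum gain of weakly coupled or nearly normal plants, with this additional error. □

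## V. An example

Let every agent have four states, with eigenvalues $\alpha_k=e^{\mathrm i\pi(2k-1)/4}$ for $k=1,\dots,4$. Let $\mathcal S=\{0,\dots,0\}$, which is deadbeat control in discrete time. Each $A_v$ is orthogonal, so without communication the squared gain is at least $1$ per agent. We show that

$$J_{\rm rel}=N\Big(2-\frac{16G}{\pi^2}\Big)\approx0.515\,N,\tag{14}$$

where $G$ is Catalan's constant. By Theorem 8, the optimal cost per agent tends to $2-16G/\pi^2$ along any sequence of connected graphs with $D=o(N/\log^3N)$.

Let $\gamma=2\sqrt2/\pi$, and define on the unit disc

$$g(\zeta)=\gamma\sum_{j\ge0}\frac{\zeta^{4j+1}}{4j+1},\qquad h(\zeta)=\gamma\sum_{j\ge1}\frac{\zeta^{4j-1}}{4j-1}.$$

On the unit circle, $g-\bar h$ is the Fourier series of the step function equal to $\alpha_k$ on the $k$-th quarter. The mean of $|h|^2$ on the circle is

$$m=\gamma^2\sum_{j\ge1}(4j-1)^{-2}=\tfrac12-4G/\pi^2.$$

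For any admissible pair, $\varphi\circ g$ is subharmonic. Average (3) over circles whose radius tends to one. Since $g$ has only logarithmic singularities, this gives $n\varphi(0)\le\sum_kc_k+nm$. Hence $J_{\rm rel}\le nm$.

For the converse, note that $g'=\gamma/(1-\zeta^4)$ has real part at least $\gamma/2$. So $g$ is injective on the closed disc minus the fourth roots of unity, at which it tends to infinity. The complement of its image has four components $\Omega_k$, each bounded by the image of one quarter circle.

Define $\psi=h\circ g^{-1}$ on the image, and $\psi(x)=\overline{x-\alpha_k}$ on $\Omega_k$. The form $2\operatorname{Re}(\psi\,dx)$ is continuous and closed on each piece, so it is the differential of a $C^1$ function $\varphi$.

On $\Omega_k$, we have $\varphi=c_k+|x-\alpha_k|^2$ for a constant $c_k$. Inside the image, $\varphi$ is harmonic, and its Hessian has norm $2|h'/g'|=2|\zeta|^2\le2$. Thus $\varphi$ is subharmonic and $|x|^2-\varphi$ is convex. The latter function is affine on each $\Omega_k$, so it lies above these four affine functions everywhere. This is (3).

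Finally, $\varphi\circ g$ is harmonic with at most squared logarithmic singularities. Its mean value property gives $\varphi(0)=\frac14\sum_{k=1}^4c_k+m$. Hence $J_{\rm rel}=nm$, which is (14).

## VI. Necessity of the diameter term

We now show that a connected graph of large diameter can increase the minimum by an amount proportional to $D$.

**Theorem 12 (Price of sparsity on a path).** *Let $n=12k$, $N=3k$, and $\mathcal S=\{0,\dots,0\}$. Put $\omega_j=e^{\mathrm i\pi(2j-1)/n}$, and let*

$$A_v=\operatorname{diag}\big(M(\omega_{2v-1}),M(\omega_{2v})\big),\qquad v=1,\dots,N.$$

*Then $R=1$, $N_0=0$, and $J_{\rm ns}=1$. If $\mathcal G$ is the path $1,2,\dots,N$, then $J_{\rm sp}\ge c_0n$ for an absolute constant $c_0>0$.*

*Proof.* The matrix $A$ is orthogonal, with characteristic polynomial $z^n+1$. So it is orthogonally similar to a signed cyclic shift, which becomes nilpotent when one entry is deleted. Any $F$ that makes $A+F$ singular has norm at least $1$. Thus $J_{\rm ns}=1$.

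Suppose that the second claim fails. Then, along a sequence $n\to\infty$, there are block tridiagonal matrices $F$ with $\|F\|_F^2=o(n)$ for which $X=A+F$ is nilpotent.

Split the path into consecutive thirds, labeled $1,2,3$. For $U\in\{2,12,23\}$, let a subscript $U$ denote the principal submatrix on the indicated thirds. Put

$$f_U(z)=\frac{\det(zI-X_U)}{\det(zI-A_U)}=\det\big(I-(zI-A_U)^{-1}F_U\big).$$

The spectrum of $A_U$ lies in a fixed closed proper subset of the unit circle. The complement of this subset in the Riemann sphere is connected. On it, $n^{-1}\log|f_U|$ is subharmonic and vanishes at infinity. By P.2, it is bounded above by $o(1)$ locally uniformly.

By P.5 and the maximum principle, $n^{-1}\log|f_U|\to0$ in $L^1_{\rm loc}$. Hence there are points $z=z_n$ with $|z|\le1/2$ such that

$$e^{-o(n)}\le|f_U(z)|\le e^{o(n)}\qquad\text{for all three }U.$$

By P.2, $\|(zI-X_U)^{-1}\|_2\le e^{o(n)}$ at these points.

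Let $W=\operatorname{diag}(2^vI_4)$ on the middle third. Conjugation by $W^{\pm1}$ preserves the submatrix of $A$ and the function $f_2$, and at most doubles the Frobenius norm of the submatrix of $F$. So the same resolvent bound holds after conjugation. It follows that the two blocks of $(zI-X_2)^{-1}$ that join the end agents of the middle third have norm at most $2^{-k}e^{o(n)}$.

Write the Schur complement of the middle third in $zI-X$ as $\left[\begin{smallmatrix}S_1&T\\T'&S_3\end{smallmatrix}\right]$. The blocks $T$ and $T'$ have rank at most four and norm at most $2^{-k}e^{o(n)}$. The matrices $S_1^{-1}$ and $S_3^{-1}$ are submatrices of $(zI-X_{12})^{-1}$ and $(zI-X_{23})^{-1}$. Therefore $\det(I-S_3^{-1}T'S_1^{-1}T)=1+o(1)$, and

$$\frac{z^n}{z^n+1}=\frac{\det(zI-X)}{\det(zI-A)}=\frac{f_{12}(z)f_{23}(z)}{f_2(z)}\,(1+o(1)).$$

The right side has modulus at least $e^{-o(n)}$, while the left side has modulus at most $2^{1-n}$. This is a contradiction. ∎

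Thus the term $D\log^3n$ in (12) cannot be replaced by $o(D)$. For the same agents and the same target, Theorem 8 gives $J_{\rm sp}=O(\sqrt n\log^3n)$ on a square grid and $J_{\rm sp}=O(\log^4n)$ on a balanced binary tree. The binary tree and the path have the same number of links, so the number of links alone does not determine the price of sparsity.

## VII. Conclusion

We studied the global minimum of the MGEAP for decoupled, fully actuated normal agents with at least four states each. A linear program bounds it from below. On every connected communication graph, a real sparse feedback assigns the poles exactly and attains this bound up to an explicit additive term. For normalized poles, this term is polylogarithmic in the non-sparse problem. For networks of oscillatory agents, it is linear in the diameter up to logarithms, and linear growth occurs on paths.

Our analysis does not cover general input matrices or strongly non-normal agents. It also remains open whether the term $N_0$ and the restriction to four or more states per agent can be removed, and what the smallest power of the logarithm is.
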